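# Data Sharing Patterns for Exact Parallel Symmetric Subspace Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parallel Symmetric Subspace Decomposition (P-SSD) algorithm of Haseli and Cortés lets a network of agents compute the Koopman-invariant subspace supported by their pooled data. Its guarantee requires a signature: at least $N_d$ snapshots held by every agent, where $N_d$ is the dictionary size. We ask which other overlaps of the local datasets do the same job, assuming noise-free data, full-rank local dictionary matrices, and a fixed strongly connected network. The answers are connectivity properties of the hypergraph that records who holds each snapshot. P-SSD is exact for every analytic dictionary, almost all sampled states, and every dynamics if and only if this hypergraph is weakly $N_d$-partition-connected. For generic dictionaries, the state dimension $n$ enters. If no snapshot has more than two holders, each agent holds more than $N_d^2$ snapshots, and $N_d\ge n(n+3)/2$, then the partition inequalities with at most $n+1$ groups are necessary and sufficient. Finally, suppose that an analytic dictionary, the dynamics, and full-rank private data are fixed before the shared states are drawn. Then $\mu$-edge-connectivity suffices almost surely, where $\mu\le N_d$ is a joint multiplicity of the agents' Koopman matrices, and this is sharp in the worst case. In particular, one signature snapshot suffices if one of these matrices has distinct eigenvalues, although convergence can then be slower by a factor of order $N_d$.

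## I. Introduction

On a finite-dimensional subspace invariant under its Koopman operator, a nonlinear system has an exact linear model. When the data used to find such a subspace are spread over several processors, each processor can test invariance on its own snapshots. A subspace may pass all these tests and still not be invariant, because different processors may fit different linear models on it. If the processors exchange only subspaces, the snapshots they have in common are what exposes this disagreement. A parallel method therefore relies on two networks: the one that carries the messages, and the one formed by the overlaps of the datasets. This paper determines how well connected the second must be.

*Literature Review:* Extended Dynamic Mode Decomposition (EDMD) [3] fits a linear model on the span of a dictionary. Symmetric Subspace Decomposition (SSD) [2] prunes the span until the fit is exact. Later centralized methods prune up to a tolerance [4]–[6]. Other works distribute the dictionary among processors [7] or combine models learned on separate regions [8]. The closest work is [1], which introduces P-SSD and proves that it reproduces SSD if all agents hold a common signature of full rank. It shows by example that P-SSD can fail without a signature, and leaves open how far local data can replace it. We know of no other guarantee for P-SSD, and of no necessary condition on the overlaps.

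Overlapping datasets also appear in distributed kernel regression [9]. There, agreement is guaranteed by a connected graph in which every link shares enough data to determine a function. Two other fields have sharp conditions for generic agreements to force global agreement: spanning tree packing in rigidity theory [10], [11], and weak partition connectivity in the list decoding of Reed–Solomon codes [12], [13]. The algebraic step in Theorem V.1(a) is the generalized GM-MDS theorem of Brakensiek, Dhar, and Gopi [14], applied in the way that [12], [13] apply its Reed–Solomon case. We claim no novelty for that step. We also borrow dimension counting from low-rank matrix recovery [15] and polynomial perturbations from embedding theory [16].

*Statement of Contributions:* We leave P-SSD unchanged and allow an arbitrary assignment of snapshots to agents, subject to full-rank local matrices. We identify the limit of the algorithm and relate its failures to the solutions of a linear system that does not involve the dynamics. This leads to three sharp conditions.

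- **Every dictionary, every dynamics.** Weak $N_d$-partition-connectivity characterizes the patterns that work for all analytic dictionaries and all dynamics, at almost all states (Theorem V.1). These patterns retain the convergence time of [1].
- **Generic dictionary, every dynamics.** For pairwise sharing, we characterize the patterns that exclude erroneous subspaces up to a given dimension (Theorem VI.2). With more than $N_d^2$ snapshots per agent and state dimension $n\le N_d$, this gives the exact condition for generic dictionaries (Theorem VI.4). It depends on $n$, although P-SSD never sees the states.
- **Fixed dynamics.** With an analytic dictionary, full-rank private data, and random shared states, the worst-case requirement drops to $\mu$-edge-connectivity (Theorem VII.1). In the example that [1] uses to show the importance of the signature, its hypothesis requires at least 66 snapshots. We show that the exact number needed is two.

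Throughout, $[M]=\{1,\dots,M\}$. We write $\mathcal R(A)$ for the range of a matrix, $A^\dagger$ for its pseudo-inverse, $AV$ for the image of a subspace $V$, and $\mathrm{Id}$ for the identity. "Almost every" refers to Lebesgue measure.

## II. Preliminaries

Here we recall SSD and the connectivity notions that we use.

### Koopman Operator and Symmetric Subspaces

Consider $x^+=T(x)$ on a connected open set $\mathcal M\subseteq\mathbb R^n$. The Koopman operator maps $f$ to $f\circ T$. A *dictionary* $D:\mathcal M\to\mathbb R^{1\times N_d}$ consists of $N_d\ge2$ linearly independent functions, and we identify $v\in\mathbb R^{N_d}$ with the function $D(\cdot)v$. Given snapshots $(x_e,y_e)$ with $y_e=T(x_e)$, $e\in[N]$, the matrices $D(X)$ and $D(Y)$ have rows $D(x_e)$ and $D(y_e)$.

A subspace $V\subseteq\mathbb R^{N_d}$ is *symmetric* for these data if $D(X)V=D(Y)V$. Sums of symmetric subspaces are symmetric. If both matrices have full column rank, SSD returns the largest symmetric subspace $V_{\rm SSD}$. Under suitable sampling, this is the maximal Koopman-invariant subspace in the span of $D$ [2].

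Let $K=D(X)^\dagger D(Y)$ be the EDMD matrix. Under the same rank condition, $D(X)V$ and $D(Y)V$ have equal dimension. Hence $V$ is symmetric if and only if
$$
KV\subseteq V\quad\text{and}\quad D(Y)v=D(X)Kv\ \text{ for all }v\in V. \tag{1}
$$
In that case $K$ is invertible on $V$.

### Hypergraph Connectivity

A hypergraph on $[M]$ is a list $H=(H_e)_{e\in[N]}$ of nonempty subsets of $[M]$. Let $\mathcal P$ be a partition of $[M]$ into $p$ groups, and let $|\mathcal P(e)|$ be the number of groups that $H_e$ meets. We say that $e$ *crosses* $\mathcal P$ if $|\mathcal P(e)|\ge2$, and define
$$
w(\mathcal P)=\sum_{e=1}^N\big(|\mathcal P(e)|-1\big).
$$
The hypergraph is *$k$-edge-connected* if $w(\mathcal P)\ge k$ whenever $p=2$. In that case, every partition with $p\ge2$ is crossed at least $k$ times. It is *weakly $k$-partition-connected* if $w(\mathcal P)\ge k(p-1)$ for every partition. It is *pairwise* if $|H_e|\le2$ for all $e$, and then $w(\mathcal P)$ is the number of indices that cross $\mathcal P$.

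## III. Problem Setup

There are $M\ge2$ agents communicating over a fixed strongly connected digraph of diameter $d$. Snapshot $e$ is held by the agents in $H_e\subseteq[M]$. It is *private* if $|H_e|=1$ and *shared* otherwise. We call $H$ the *sharing pattern*; it need not be related to the digraph. The states $x_e$ are distinct, and each agent holds at least $N_d$ snapshots.

Agent $i$ has data $X_i,Y_i$ and EDMD matrix $K_i$. The symbols $X,Y,V_{\rm SSD}$ refer to the pooled data.

**Assumption III.1** *(Full-Rank Local Matrices):* For every $i\in[M]$, the matrices $D(X_i)$ and $D(Y_i)$ have full column rank. □

The agents need this assumption to run SSD. Given $D$ and $X$, we call $T$ *admissible* if it holds. For an analytic dictionary, the condition on $D(X_i)$ holds for almost every $X$.

In terms of the ranges of its matrix iterates, P-SSD is the following recursion [1, Algorithm 2 and Theorem IV.5]. Set $V_0^i=\mathbb R^{N_d}$. Then $V_k^i$ is the largest subspace of
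$$
\bigcap_{j\in\{i\}\cup\mathcal N_{\rm in}(i)}V_{k-1}^j \tag{2}
$$
that is symmetric for $(X_i,Y_i)$, where $\mathcal N_{\rm in}(i)$ is the set of in-neighbors of $i$. We say that P-SSD is *exact* if $V_k^i=V_{\rm SSD}$ for all $i$ and all large $k$.

The *signature* consists of the snapshots with $H_e=[M]$. If its dictionary matrices have full column rank, P-SSD is exact after $d+1$ iterations [1, Theorem V.3].

*Problem Statement:* Characterize the sharing patterns for which P-SSD is exact.

## IV. P-SSD with Arbitrary Sharing Patterns

This section describes what P-SSD computes without a signature, and then separates the role of the overlaps from that of the dynamics.

### A. Limit of the Algorithm

A subspace is *locally symmetric* if it is symmetric for the data of every agent. We denote the largest such subspace by $V_{\rm loc}$. A locally symmetric subspace is *spurious* if it is not symmetric for the pooled data.

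**Lemma IV.1** *(Agreement of Local Models):* A subspace $V$ is symmetric for the pooled data if and only if it is locally symmetric and $K_1,\dots,K_M$ coincide on $V$.

*Proof:* If (1) holds, selecting the rows of agent $i$ gives $D(Y_i)v=D(X_i)Kv$. Hence $K_iv=Kv\in V$ for all $v\in V$. Conversely, let $v'\in V$ be the common value of the vectors $K_iv$. Every row belongs to some agent, so $D(Y)v=D(X)v'$. ∎

The next result shows that spurious subspaces are the only source of failure.

**Proposition IV.2** *(Limit of P-SSD):* Let $T$ be admissible and let $W=\bigcap_iV_1^i$.

(a) $V_k^i=V_{\rm loc}$ for all $i$ and all $k\ge(\dim W+1)d+1$. Moreover, P-SSD is exact if and only if there is no spurious subspace.

(b) If $K_1,\dots,K_M$ coincide on $W$, then P-SSD is exact after $d+1$ iterations.

*Proof:* For (a), the iterates are nonincreasing and, by induction, contain $V_{\rm loc}$. Let $W_k=\bigcap_iV_k^i$. Applying (2) along directed paths gives
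$$
W_{k+d}\subseteq V_{k+d}^i\subseteq W_k .
$$
The dimension can drop at most $\dim W$ times, so $W_{k+d}=W_k$ for some $1\le k\le d\dim W+1$. Then $V_{k+d}^i=W_k$ for all $i$. Thus $W_k$ is locally symmetric and equals $V_{\rm loc}$.

If $V_{\rm loc}$ is spurious, P-SSD is not exact. Otherwise, Lemma IV.1 gives $V_{\rm loc}=V_{\rm SSD}$. The $K_i$ then coincide on every locally symmetric subspace, so none is spurious.

For (b), let $v\in W$. The common value of the $K_iv$ lies in every $V_1^i$, and hence in $W$. By (1) and Lemma IV.1, $W=V_{\rm loc}=V_{\rm SSD}$. Finally, $V_{\rm loc}\subseteq V_k^i\subseteq W$ for $k\ge d+1$. ∎

### B. Flexes and Spurious Subspaces

We borrow the following term from rigidity theory.

**Definition IV.3** *(Flex):* A *flex* is a matrix $U=[u_1,\dots,u_M]\in\mathbb R^{N_d\times M}$ with $u_M=0$ and
$$
D(x_e)(u_i-u_j)=0\qquad\text{for all }e\in[N],\ i,j\in H_e. \tag{3}
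$$
We write $s_e$ for the common value of $D(x_e)u_i$, $i\in H_e$.

A flex assigns a function to each agent so that the holders of a snapshot agree at its state. Flexes do not depend on $T$, but they describe the failures that some $T$ can cause.

**Proposition IV.4** *(Correspondence Between Flexes and Failures):*

(a) If $T$ is admissible and $v\in W$, the vectors $u_i=(K_i-K_M)v$ form a flex. Hence a spurious subspace of dimension $r$ yields a nonzero flex of rank at most $r$. If there is no nonzero flex, P-SSD is exact after $d+1$ iterations for every admissible $T$.

(b) Let $D$ be $C^1$ and let all $D(X_i)$ have full column rank. Let $U$ be a nonzero flex, and let the columns of $C$ be a basis of $\mathcal R(U)$. Suppose that $x\mapsto D(x)C$ has surjective derivative at every $x_e$ with $s_e\ne0$. Then $\mathcal R(U)$ is spurious for some admissible $T$.

*Proof:* For (a), we have $D(x_e)K_iv=D(y_e)v$ for every $i\in H_e$, which gives (3). A spurious subspace $V$ lies in $W$ and is invariant under every $K_i$. By Lemma IV.1, some $v\in V$ gives a nonzero flex, and its columns lie in $V$. The last claim follows from Proposition IV.2(b).

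For (b), write $u_i=C\beta_i$, and fix a nonzero row vector $\eta$ with one entry per column of $C$. By the implicit function theorem, for small $\epsilon$ there are points $y_e$, tending to $x_e$ as $\epsilon\to0$, with
$$
D(y_e)C=D(x_e)C+\epsilon s_e\eta .
$$
When $s_e=0$, take $y_e=x_e$. For small $\epsilon\ne0$, any map with $T(x_e)=y_e$ is admissible by continuity. It satisfies
$$
D(Y_i)C=D(X_i)C(\mathrm{Id}+\epsilon\beta_i\eta).
$$
Thus $\mathcal R(C)$ is locally symmetric. The $K_i$ differ on it, since $\beta_M=0$ and some $\beta_i\ne0$. ∎

## V. Exactness for Every Dictionary and Every Dynamics

The guarantee in [1] places no restriction on the map $T$ beyond its rank conditions. Here we find all sharing patterns that give such a guarantee for every analytic dictionary.

**Theorem V.1** *(Exactness and Partition Connectivity):*

(a) Let $H$ be weakly $N_d$-partition-connected and let $D$ be analytic. For almost every $X$, P-SSD is exact after $d+1$ iterations for every admissible $T$.

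(b) Let $H$ be any other pattern, and let $D(\xi)=[\xi_2,1,\xi_1,\dots,\xi_1^{N_d-2}]$ on $\mathbb R^2$. For almost every $X$, there is an admissible polynomial map $T$ for which P-SSD prunes nothing, although $V_{\rm SSD}\ne\mathbb R^{N_d}$.

*Proof:* For (a), we first show that every linear relation among the rows of $D(X)$ is a sum of relations within single agents. For nonempty $I\subseteq[M]$, let $E_I$ be the set of snapshots held by at least one agent in $I$. Put $f(I)=|E_I|-N_d\ge0$. For intersecting sets,
$$
f(I\cup J)+f(I\cap J)\le f(I)+f(J).
$$

We use a standard uncrossing argument. Choose a maximal vector $\delta$ of nonnegative integers such that $\delta(I):=\sum_{i\in I}\delta_i\le f(I)$ for all nonempty $I$. Call $I$ *tight* if equality holds. By maximality, each agent belongs to a tight set. If tight sets $I,J$ intersect, then
$$
\delta(I\cup J)\ge f(I)+f(J)-f(I\cap J)\ge f(I\cup J),
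$$
so their union is tight. The maximal tight sets therefore form a partition $\mathcal P$, and
$$
\delta([M])=\sum_{I\in\mathcal P}f(I)=N+w(\mathcal P)-pN_d\ge N-N_d=f([M]).
$$
Hence $\delta([M])=N-N_d$.

List $\delta_i$ copies of $E_{\{i\}}$ for each $i$. By the constraints on $\delta$, any $t\ge1$ of these $N-N_d$ sets cover at least $N_d+t$ snapshots. By Corollary A.2, for almost every $X$ the left null space of $D(X)$ has a basis in which each vector is supported on the snapshots of one agent.

Now let $U$ be a flex. On the snapshots of agent $i$, the vector $s=(s_e)$ equals $D(X_i)u_i$. It is thus annihilated by every vector of this basis, so $s=D(X)u$ for some $u$. Since $D(X_i)$ has full column rank, $u_i=u$ for all $i$. As $u_M=0$, we get $U=0$, and Proposition IV.4(a) applies.

For (b), take a partition with $w(\mathcal P)<N_d(p-1)$. Matrices with $u_M=0$ and columns constant on each group form a space of dimension $N_d(p-1)$. On this space, (3) amounts to $w(\mathcal P)$ linear equations, so a nonzero flex exists.

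Choose a polynomial $h$ with $h(x_e)=s_e$ for all $e$, and let $T(\xi)=(\xi_1,\xi_2+\epsilon h(\xi))$. With $\eta=[1,0,\dots,0]$,
$$
D(Y_i)=D(X_i)(\mathrm{Id}+\epsilon u_i\eta).
$$
For small $\epsilon\ne0$, the map is admissible and $\mathbb R^{N_d}$ is locally symmetric. The $K_i$ are not all equal, so $\mathbb R^{N_d}$ is spurious. ∎

**Remark V.2** *(Patterns with the Fewest Copies):* The partition into single agents shows that a pattern satisfying (a) stores at least $N_d(M-1)$ extra copies of snapshots. A signature of $N_d$ snapshots attains this bound. So does any union of $N_d$ spanning trees, with one snapshot per edge. In fact, a pairwise pattern satisfies (a) exactly when it contains $N_d$ edge-disjoint spanning trees [17], [18]. No snapshot needs to be known to more than two agents. □

**Remark V.3** *(A Necessary Condition for Each Dictionary):* Fix any analytic dictionary, and suppose that fewer than $N_d$ snapshots cross a partition into two groups. Some nonconstant function $D(\cdot)v$ vanishes at their states. Assigning $0$ to the group of agent $M$ and $v$ to the other gives a flex. The gradient of $D(\cdot)v$ is nonzero at the remaining states, for almost every choice of them, so Proposition IV.4(b) applies. Thus $N_d$-edge-connectivity is always necessary for exactness for every dynamics at almost all states. □

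## VI. The Role of the State Dimension

The dictionary in Theorem V.1(b) has a special form. For pairwise patterns, we now locate the exact condition for generic dictionaries, which lies between those of Remark V.3 and Theorem V.1.

### A. Spurious Subspaces of Bounded Dimension

We start with a counting lemma. For later use, it allows each $u_i$ in (3) to be a complex matrix with $N_d$ rows.

**Lemma VI.1** *(Each Crossing Snapshot Removes a Dimension):* Let $D$ be analytic and let $\mathcal P$ have $p\ge2$ groups. Let $\mathcal Z$ be a complex algebraic cone of tuples $(u_1,\dots,u_M)$ that are constant on each group. Suppose that at least $\dim\mathcal Z$ snapshots cross $\mathcal P$. Then, for almost every choice of their states, no tuple in $\mathcal Z$ with $p$ distinct values satisfies (3).

*Proof:* Let $\mathcal Z_t$ be the set of tuples in $\mathcal Z$ that have $p$ distinct values and satisfy (3) for the first $t$ crossing snapshots. This set is Zariski locally closed. Given the first $t$ states, choose one tuple in each of its finitely many irreducible components.

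The next snapshot has holders $i,j$ in different groups. For each chosen tuple, $D(\cdot)(u_i-u_j)$ is a nonzero analytic function. Almost every next state therefore removes all the chosen tuples. This lowers the dimension, unless the set is already empty.

These dimension conditions are constructible in the entries of $D(X)$, and hence measurable. By Fubini's theorem, after $\dim\mathcal Z$ steps the remaining set is finite for almost all states. It is invariant under nonzero scaling and does not contain zero, so it is empty. ∎

For $1\le r\le N_d$, the complex $N_d\times(p-1)$ matrices of rank at most $r$ form a cone of dimension
$$
g_r(p)=\begin{cases}N_d(p-1), & p\le r+1,\\ r(N_d+p-1-r), & p>r+1.\end{cases}
$$
We say that $H$ satisfies condition $(\mathrm C_r)$ if $w(\mathcal P)\ge g_r(p)$ for every partition.

**Theorem VI.2** *(Excluding Spurious Subspaces up to Dimension $r$):* Let $H$ be pairwise and let $1\le r\le N_d$.

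(a) Suppose that $(\mathrm C_r)$ holds and $D$ is analytic. For almost every $X$, there is no nonzero flex of rank at most $r$. Hence no admissible $T$ has a spurious subspace of dimension at most $r$.

(b) Suppose that $(\mathrm C_r)$ fails, and let $D(x)=x^\top$ on $\mathbb R^{N_d}$. For all $X$ in a nonempty open set, such a flex exists and some admissible $T$ has such a subspace.

(c) If $N_d\ge r(r+3)/2$, then $(\mathrm C_r)$ holds if and only if $w(\mathcal P)\ge N_d(p-1)$ for all partitions with $p\le r+1$.

*Proof:* For (a), the equal columns of a nonzero flex define a partition with $p\ge2$. For each such partition, apply Lemma VI.1 to the cone of complex matrices of rank at most $r$ with $u_M=0$ and columns constant on each group. This cone has dimension $g_r(p)$. Then apply Proposition IV.4(a).

For (b), take a partition with $w(\mathcal P)<g_r(p)$, and replace $D(X)$ in (3) by any complex matrix $A$ with rows $a_e$. Imposing $w(\mathcal P)$ homogeneous linear equations on the cone above leaves a set of positive dimension. Thus every complex $A$ has a nonzero complex flex of rank at most $r$.

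To obtain real flexes, we define a polynomial map for each partition $\mathcal P'$ with at least two groups. Let $U=CB$, where $C$ is $N_d\times r$, and $B$ is $r\times M$ with columns constant on each group and last column zero. If $H_e=\{i,j\}$ crosses $\mathcal P'$, put
$$
a_e=(u_i-u_j)^\top\Omega_e ,
$$
with $\Omega_e$ skew-symmetric. Leave the other rows free. This maps $C$, $B$, the $\Omega_e$, and the free rows to a matrix $A$ that has $U$ as a flex.

If $g\ne0$ and $ag=0$, then $a=g^\top(ha-a^\top h^\top)$ for any $h$ with $g^\top h=1$. The images of these finitely many maps therefore cover all complex $A$. By Sard's theorem, one of the maps has surjective derivative somewhere. It has real coefficients, so its derivative is also surjective at some real point where $U\ne0$. Near that point, its real image contains an open set.

Restrict this set to distinct states with all $D(X_i)$ of full rank. Proposition IV.4(b) applies there because $D$ is linear.

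For (c), assume the stated inequalities, and let $\mathcal P$ have $p=r+t$ groups with $t\ge2$. Keep $r$ groups chosen uniformly at random and merge the others. A crossing snapshot still crosses with probability
$$
1-\frac{t(t-1)}{p(p-1)}=\frac{r(p+t-1)}{p(p-1)} .
$$
The new partition is always crossed at least $rN_d$ times. Taking expectations,
$$
w(\mathcal P)\ge \frac{N_d\,p(p-1)}{p+t-1}=rN_d+\frac{N_d\,t(t-1)}{p+t-1}.
$$
Since $(p+t-1)/t=2+(r-1)/t\le(r+3)/2$, the last term is at least $r(t-1)$. Hence $w(\mathcal P)\ge g_r(p)$. The converse is immediate. ∎

Part (a) gives a test that can be applied after running the algorithm. Under its hypotheses, any limit of P-SSD of dimension at most $r$ equals $V_{\rm SSD}$.

### B. Generic Dictionaries

Fix arbitrary distinct states and an arbitrary $C^1$ dictionary $D_0$. Let $\mathcal F$ be the space of polynomial maps $\Pi:\mathbb R^n\to\mathbb R^{1\times N_d}$ of degree at most $2N$. We consider $D=D_0+\Pi$ with $\Pi\in\mathcal F$. By interpolation, one can prescribe the values of $\Pi$ at any $2N$ distinct points, or its values and Jacobians at any $N$ distinct points.

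The next result holds even if the dynamics is chosen after the dictionary.

**Lemma VI.3** *(Large Symmetric Subspaces Carry Trivial Models):* Suppose that agent $i$ holds $L>N_d^2$ snapshots. For almost every $\Pi$ and every admissible $T$, the matrix $K_i$ is the identity on every subspace of dimension greater than $n$ that is symmetric for $(X_i,Y_i)$.

*Proof:* Label the agent's snapshots $1,\dots,L$. A violation gives $r>n$, a matrix $C\in\mathbb R^{N_d\times r}$ of rank $r$, and an invertible $\Lambda\ne\mathrm{Id}$ such that
$$
D(y_l)C=D(x_l)C\Lambda,\qquad l\in[L]. \tag{4}
$$
After a change of basis, some $r$ rows of $C$ form the identity. We split into finitely many cases by fixing $r$, these rows, the index of a nonzero column of $\Lambda-\mathrm{Id}$, and all coincidences among the points $x_l,y_l$.

Let $z_1,\dots,z_m$ be the distinct points among the $y_l$ that are not among the $x_l$. In each case, $\theta=(C,\Lambda,z_1,\dots,z_m)$ ranges over an open set of dimension $rN_d+nm$.

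Consider the digraph on the $L+m$ points with arcs $x_l\to y_l$. Out-degrees are at most one, so its cycles are disjoint. Suppose that it has $c_1$ loops and $c_2$ longer cycles. Each $z_j$ is the head of an arc outside the cycles, so
$$
m\le L-c_1-2c_2 .
$$

Delete one arc from each cycle, including the loops. The remaining arcs form a forest directed toward its roots. Retain (4) for these arcs. For each loop, retain the scalar equation of (4) given by the chosen column of $\Lambda-\mathrm{Id}$. This gives a $C^1$ system $F(\Pi,\theta)=0$ of
$$
q=r(L-c_1-c_2)+c_1
$$
scalar equations.

For fixed $\theta$, the affine map $F(\cdot,\theta)$ is onto. Indeed, the values of $D(\cdot)C$ at the $L+m$ points can be prescribed freely. First choose them at the roots, giving the loop equations any desired residuals. Then move away from the roots, using the invertibility of $\Lambda$ to give each arc any desired residual.

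The zero set of $F$ is therefore a $C^1$ manifold of dimension $\dim\mathcal F+rN_d+nm-q$. Since $r\ge n+1$,
$$
q-nm\ge L+(n-1)c_2>N_d^2\ge rN_d .
$$
This dimension is less than $\dim\mathcal F$, so the projection of the manifold to $\mathcal F$ has measure zero. ∎

We can now state the exact condition.

**Theorem VI.4** *(Exactness for Generic Dictionaries):* Let $H$ be pairwise, let $n\le N_d$, and let each agent hold more than $N_d^2$ snapshots.

(a) If $(\mathrm C_n)$ holds, then for almost every $\Pi$, P-SSD is exact after $(n+1)d+1$ iterations for every admissible $T$.

(b) If $(\mathrm C_n)$ fails, then for all $\Pi$ in a set of positive measure, P-SSD is not exact for some admissible $T$. If $N_d\ge n(n+3)/2$, this holds for almost every $\Pi$.

*Proof:* For (a), the map $\Pi\mapsto D(X)$ is affine and onto. Theorem VI.2(a), applied to the linear dictionary, shows that almost every matrix $D(X)$ has no nonzero flex of rank at most $n$. For almost every $\Pi$, there is thus no spurious subspace of dimension at most $n$. Lemmas VI.3 and IV.1 exclude larger ones, so P-SSD is exact.

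If $\dim W\le n$, the time bound follows from Proposition IV.2(a). Otherwise every $V_1^i$ has dimension greater than $n$. Every $K_i$ is then the identity on $W$, and Proposition IV.2(b) applies.

For (b), Theorem VI.2(b) gives an open set of matrices $D(X)$ with all $D(X_i)$ of full rank and a nonzero flex of rank at most $n$. Fix such a matrix and flex, and let $C$ be a basis matrix of the range of the flex. For almost all Jacobians $J_e\in\mathbb R^{n\times N_d}$, every $J_eC$ has full column rank. Proposition IV.4(b) then gives a spurious subspace.

The values and Jacobians that admit such a flex form a semialgebraic set, which has positive measure by Fubini's theorem. The map from $\Pi$ to values and Jacobians is affine and onto, which proves the first claim.

If $N_d\ge n(n+3)/2$, Theorem VI.2(c) gives a partition with $p\le n+1$ and $w(\mathcal P)<N_d(p-1)$. Counting equations as in Theorem V.1(b), every $D(X)$ has a nonzero flex of rank at most $n$. The same argument now gives full measure. ∎

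## VII. Fixed Dynamics and Random Shared States

The counterexamples above choose $T$ after seeing the shared states. We now reverse this order, which shows how far local data can replace the signature.

Fix an analytic dictionary, the map $T$, and the private snapshots. Assume that the private data alone satisfy Assumption III.1. Let $K_i^0$, $V_{\rm loc}^0$, and $V_{\rm SSD}^0$ be defined from the private data. Both subspaces are invariant under every $K_i^0$. Hence these matrices act on the complexified quotient
$$
Q=(V_{\rm loc}^0/V_{\rm SSD}^0)\otimes\mathbb C,
$$
which is the part that P-SSD would wrongly retain using only private data. Let $\mathcal A$ be the complex algebra they generate. Define the *joint multiplicity*
$$
\mu=\max_S\ \dim\operatorname{Hom}_{\mathcal A}(S,Q),
$$
where $S$ ranges over simple $\mathcal A$-modules. Equivalently, $\mu$ is the largest number of independent, mutually isomorphic, minimal common invariant subspaces of $Q$.

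If the $K_i^0$ commute, $\mu$ is the largest dimension of a joint eigenspace in $Q$. In general, let $\sigma\in S$ be an eigenvector of some $A\in\mathcal A$. Since $\sigma$ generates $S$, the map $\phi\mapsto\phi(\sigma)$ embeds $\operatorname{Hom}_{\mathcal A}(S,Q)$ in an eigenspace of $A$ on $Q$. Hence $\mu\le N_d$. Moreover, $\mu\le1$ if some element of $\mathcal A$, such as one $K_i^0$, has distinct eigenvalues.

**Theorem VII.1** *(Exactness and Edge Connectivity):*

(a) In the setting above, if $H$ is $\mu$-edge-connected, then P-SSD is exact for almost every choice of the shared states. If $H$ is $N_d$-edge-connected, then for almost every choice it is exact after $d+1$ iterations.

(b) Let $1\le\mu\le N_d$. Let $H$ give each agent at least $N_d$ private snapshots, and suppose that it is not $\mu$-edge-connected. For $T(x)=|x|$ on $\mathbb R$, there are a monomial dictionary and full-rank private data of joint multiplicity $\mu$ such that P-SSD fails on a nonempty open set of shared states.

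*Proof:* For (a), a subspace symmetric for agent $i$ is also symmetric for its private data, and $K_i=K_i^0$ on it. This follows by selecting rows in (1). Thus $V_{\rm loc}\subseteq V_{\rm loc}^0$, and $V_{\rm loc}$ is invariant under every $K_i^0$. The matrices $\Delta_i=K_i^0-K_M^0$ vanish on $V_{\rm SSD}^0$, so they induce linear maps $Q\to\mathbb C^{N_d}$.

Suppose that $V_{\rm loc}$ is spurious. Some $\Delta_i$ is nonzero on it, so its complexified image in $Q$ is a nonzero submodule. This submodule contains a simple one, which we write as $\phi(S)$ with $0\ne\phi\in\operatorname{Hom}_{\mathcal A}(S,Q)$. We can take $S$ from the finite list of composition factors of $Q$. That list does not depend on the shared states.

Fix a basis of $S$. By Proposition IV.4(a), the matrices $u_i=\Delta_i\phi$ satisfy (3). We claim that they are not all zero. Otherwise, the preimage of $\phi(S)$ in $V_{\rm loc}^0\otimes\mathbb C$ would be an invariant subspace on which all $K_i^0$ coincide. The real and imaginary parts of its vectors would span a real subspace with the same properties. By (1) and Lemma IV.1, that subspace lies in $V_{\rm SSD}^0$, which forces $\phi=0$.

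Since $u_M=0$, the equal values among the $u_i$ define a partition $\mathcal P$ with $p\ge2$. For fixed $S$ and $\mathcal P$, the tuples $(\Delta_i\phi)_i$ that are constant on each group form a linear space of dimension at most $\mu$. At least $\mu$ snapshots cross $\mathcal P$. Lemma VI.1, applied to the finitely many pairs $(S,\mathcal P)$, confines the shared states to a null set.

For the time bound, apply Lemma VI.1 in the same way to the tuples $(\Delta_iv)_i$, $v\in\mathbb C^{N_d}$. They form a space of dimension at most $N_d$. For almost all shared states, none of them is a nonzero flex. By Proposition IV.4(a), the $K_i$ coincide on $W$, and Proposition IV.2(b) applies.

For (b), let $D$ consist of $\mu$ odd and $N_d-\mu$ even monomials. Take a partition $\{I,J\}$ crossed by fewer than $\mu$ snapshots. Give negative states to the snapshots held only within $J$, and positive states to all others. The private data have full rank by Descartes' rule of signs.

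For $i\in I$, $K_i^0$ is the identity. For $i\in J$, it changes the sign of the odd monomials. Thus $V_{\rm loc}^0=\mathbb R^{N_d}$, the subspace $V_{\rm SSD}^0$ is the even part, and $Q$ is one joint eigenspace of dimension $\mu$.

Some nonzero odd function in the span of $D$ vanishes at all crossing states. It has eigenvalue $1$ on the data of agents in $I$, and eigenvalue $-1$ on the data of agents in $J$. It therefore spans a spurious subspace. ∎

## VIII. Examples

We give three examples, all worked out analytically.

**Example VIII.1** *(Rings and Complete Graphs):* Let $M\ge3$, and let every link of a graph on the agents carry the same number of shared snapshots. The least number of links crossing a partition with $p\ge2$ groups is $p$ for the ring and $(p-1)(2M-p)/2$ for the complete graph. The table gives the least number of snapshots per link that meets each condition. The second row assumes $n<M$ and $N_d\ge n(n+3)/2$.

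| Condition | Ring | Complete graph |
|---|---|---|
| Every dictionary (Theorem V.1) | $\lceil (M-1)N_d/M\rceil$ | $\lceil 2N_d/M\rceil$ |
| Generic dictionary (Theorem VI.4) | $\lceil nN_d/(n+1)\rceil$ | $\lceil 2N_d/(2M-n-1)\rceil$ |
| Fixed dynamics (Theorem VII.1) | $\lceil \mu/2\rceil$ | $\lceil \mu/(M-1)\rceil$ |

For $M\ge2N_d$, one snapshot per pair of agents meets even the strongest condition. □

**Example VIII.2** *(The Piecewise Linear System of [1]):* In [1, Example VII.2], ten agents use the 66 monomials of degree at most two in $\xi\in\mathbb R^{10}$, together with 100 signature snapshots. Agent $k$ samples its private data from a region where $T$ divides $\xi_k$ by $k$ and fixes the other coordinates. These data have full rank almost surely.

The matrices $K_k^0$ are diagonal, and $V_{\rm SSD}^0=\operatorname{span}\{1,\xi_1,\xi_1^2\}$. The joint eigenspaces in $Q$ are $\operatorname{span}\{\xi_k,\xi_1\xi_k\}$ and $\operatorname{span}\{\xi_k\xi_l\}$, with $k,l\ge2$. Hence $\mu=2$, and two random signature snapshots suffice almost surely. So does one random snapshot per link of the ring.

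A single signature snapshot, at any state $\bar\xi$, does not suffice. The function $\xi_2(\xi_1-\bar\xi_1)$ vanishes at both $\bar\xi$ and $T(\bar\xi)$. It has eigenvalue $1/2$ for agent 2 and eigenvalue $1$ for the others, so it spans a spurious subspace. □

**Example VIII.3** *(A Small Signature Can Cost Time):* Let the digraph be an undirected path with ends $1$ and $M$, and let $D(x)=x^\top$. Choose $T$ and the private data so that $K_1^0=R_1$, $K_M^0=R_2$, and all other $K_i^0$ are the identity. Here $R_1,R_2$ are involutive permutation matrices whose product is an $N_d$-cycle. Draw one signature snapshot from an open region where $T$ is the identity, and let $a$ be its row in $D(X)$.

Since $R_1R_2$ has distinct eigenvalues, P-SSD is almost surely exact. Its limit is the line spanned by the vector of ones.

Let $B$ be the span of $a(K_i^0-\mathrm{Id})$ and the annihilators of the subspaces intersected in (2). Since $K_i^0$ is an involution, the annihilator of $V_k^i$ is $B+BK_i^0$. By induction, it lies in the span of the rows $aR$, where $R$ is the product of a subsequence of the matrices met along a walk of $k$ nodes, with pauses allowed.

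Such a walk moves from one end to the other at most $(k-1)/d$ times. Hence $R$ reduces to an alternating word in $R_1,R_2$ of length at most $t=1+(k-1)/d$. There are at most $2t+1$ such words, while the annihilator of the limit has dimension $N_d-1$. Reaching the limit thus requires
$$
k\ge1+d(N_d-4)/2 .
$$
The bound in Proposition IV.2(a) has the right order, even when P-SSD is exact. □

## IX. Conclusions

We have related the exactness of P-SSD to the connectivity of the shared data. At almost all states, weak partition connectivity characterizes exactness over all analytic dictionaries and admissible dynamics. For pairwise sharing and large local datasets, generic dictionaries need a condition that depends on the state dimension and can be strictly weaker. For fixed dynamics with full-rank private data, edge connectivity equal to a joint multiplicity suffices almost surely and is necessary in the worst case. We have not found the analogue of $(\mathrm C_r)$ when snapshots have three or more holders. Our results also assume exact data, and the choice of sharing patterns that are well conditioned under noise remains open.

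## References

[1] M. Haseli and J. Cortés, "Parallel learning of Koopman eigenfunctions and invariant subspaces for accurate long-term prediction," *IEEE Trans. Control of Network Systems*, vol. 8, no. 4, 2021. Numbering follows arXiv:2005.06138.

[2] M. Haseli and J. Cortés, "Learning Koopman eigenfunctions and invariant subspaces from data: Symmetric Subspace Decomposition," *IEEE Trans. Automatic Control*, vol. 67, no. 7, 2022.

[3] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Science*, vol. 25, no. 6, 2015.

[4] M. Haseli and J. Cortés, "Generalizing dynamic mode decomposition: Balancing accuracy and expressiveness in Koopman approximations," *Automatica*, vol. 153, 2023.

[5] D. Shah and J. Cortés, "Subspace pruning via principal vectors for accurate Koopman-based approximations," arXiv:2605.13135, 2026.

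[6] G. Conradie, N. Boullé, J.-C. Loiseau, S. L. Brunton, and M. J. Colbrook, "Trustworthy Koopman operator learning: Invariance diagnostics and error bounds," arXiv:2603.15091, 2026.

[7] Z. Liu, G. Ding, L. Chen, and E. Yeung, "Towards scalable Koopman operator learning: Convergence rates and a distributed learning algorithm," arXiv:1909.13455, 2019.

[8] S. P. Nandanoori, S. Sinha, and E. Yeung, "Data-driven operator theoretic methods for global phase space learning," arXiv:1910.03011, 2019.

[9] J. B. Predd, S. R. Kulkarni, and H. V. Poor, "Distributed kernel regression: An algorithm for training collaboratively," arXiv:cs/0601089, 2006.

[10] T.-S. Tay, "Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space," *J. Combinatorial Theory B*, vol. 36, 1984.

[11] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Mathematics*, vol. 1, no. 2, 1988.

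[12] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," in *ACM Symposium on Theory of Computing*, 2023.

[13] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," in *ACM Symposium on Theory of Computing*, 2024. arXiv:2304.09445.

[14] J. Brakensiek, M. Dhar, and S. Gopi, "Generalized GM-MDS: Polynomial codes are higher order MDS," in *ACM Symposium on Theory of Computing*, 2024. arXiv:2310.12888.

[15] Y. C. Eldar, D. Needell, and Y. Plan, "Uniqueness conditions for low-rank matrix recovery," *Applied and Computational Harmonic Analysis*, vol. 33, no. 2, 2012.

[16] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Statistical Physics*, vol. 65, 1991.

[17] W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *J. London Mathematical Society*, vol. 36, 1961.

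[18] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Mathematical Society*, vol. 36, 1961.

## Appendix A: Linear Relations Among Generic Snapshots

The following is the generalized GM-MDS theorem for duals of algebraic codes. We state it in terms of supports, which are the complements of the zero patterns used in [14]. It is needed only for Theorem V.1(a).

**Theorem A.1** *(Generalized GM-MDS Theorem, Dual Form [14]):* Let $Z\subseteq\mathbb C^{1\times k}$ be an irreducible variety not contained in a hyperplane through the origin. Let $R_1,\dots,R_{N-k}\subseteq[N]$ be such that any $t\ge1$ of these sets cover at least $k+t$ elements. For all $(a_1,\dots,a_N)$ in a nonempty Zariski open subset of $Z^N$, the left null space of the matrix with rows $a_e$ has a basis whose $j$th vector is supported in $R_j$.

**Corollary A.2** *(Analytic Dictionaries):* If $D$ is analytic, the same conclusion, with $k=N_d$, holds for $D(X)$ for almost every $X\in\mathcal M^N$.

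*Proof:* Let $Z$ be the complex Zariski closure of $D(\mathcal M)$. It is irreducible, because analytic functions on a connected open set have no zero divisors. It lies in no hyperplane through the origin, because the dictionary functions are linearly independent.

Choose a polynomial that vanishes on the exceptional set of Theorem A.1 but not on all of $Z^N$. Since $D(\mathcal M)^N$ is Zariski dense in $Z^N$, this polynomial defines a nonzero analytic function of $X$. Its zero set has measure zero. ∎
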